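\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\RH}{\mathcal{RH}_\infty}

\begin{document}
\title{A Short Proof of Decentralized Parametric Stability Certificates for Grid-Forming Droop Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
H\"aberle, He, Huang, D\"orfler, and Low gave local tuning rules that guarantee internal stability of a small-signal model of droop-controlled converters, coupled by dynamic lines with a uniform resistance-inductance ratio. We give a short, self-contained proof of their theorem, for the same model and a range of steady-state voltages that contains theirs. The line dynamics are written exactly as a bounded perturbation of the damping in a second-order system. One triangle inequality bounds the perturbation, and one energy estimate gives stability. No loop-shifting filter, passivity theorem, or Hurwitz test is needed. The proof uses three of the eight original inequalities and yields weaker sufficient conditions, whose constant is asymptotically optimal as the resistance-inductance ratio tends to zero.
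\end{abstract}

\section{Introduction}
\IEEEPARstart{G}{rid-forming} (GFM) converters can act fast enough to excite the electromagnetic modes of the lines that connect them. A droop tuning that is stable on a quasi-stationary network may therefore be unstable once line dynamics are included. In a large grid, one would like to exclude this by conditions that each converter can check from local data.

H\"aberle \emph{et al.} \cite[Thm.~2]{haberle} obtained such conditions for heterogeneous droop controllers with coupled frequency and voltage dynamics. Their proof shifts the loop by a third-order filter in each channel. It checks passivity of the shifted network by diagonal dominance, and strict passivity of the shifted devices by Hurwitz tests and frequency-wise inequalities. It then applies a passivity theorem derived from a mixed gain-phase theorem, and returns to the original signals by a final value argument. The recent survey \cite{survey} also presents the conditions through loop shifting, and we know of no other proof.

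In this paper, we prove the theorem directly, for the same model and for all steady-state voltages admitted in \cite{haberle}. We subtract from the network transfer matrix its value at $s=0$ and divide by $s$. The remainder is described by a single $2\times2$ matrix, whose norm is easy to bound on the whole right half plane. The tuning rules imply that the damping of each converter exceeds its share of this bound. One inner product then bounds the closed-loop response, uniformly up to $s=0$ and $s=\infty$. The argument invokes no external stability theorem, and it gives conditions that are fewer and weaker than the original ones.

Several ingredients are known. Vorobev \emph{et al.} \cite{vorobev1,vorobev2} observed that line dynamics correct the damping of droop-controlled inverters, and derived local rules from a first-order Taylor expansion of the admittance. Unlike them, we keep the exact remainder, so that the line resonance is covered. The energy estimate is the classical one for damped mechanical systems; see, e.g., \cite{tisseur}. Its closest relative here is the quadratic form argument of Ba\v{c}i\'c \emph{et al.} \cite{bacic} for static lossless networks. Moving the voltage droop into the static network matrix is done in \cite{haberle,bacic,niehues,wang}, and bounding a Laplacian by twice its diagonal is a standard way to decentralize a condition \cite{pates}. Line dynamics are also treated in \cite{gross,saba} for frequency stability, and in \cite{gorbunov} by dynamic multipliers. Our contribution is the explicit bound \eqref{eq:Gbound} on the remainder and the observation that this one constant can replace the dynamic loop shift of \cite{haberle} with no loss.

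Section~\ref{sec:found} recalls internal stability, and Section~\ref{sec:model} states the model. Section~\ref{sec:main} contains the conditions, the main result, and its proof. Section~\ref{sec:cases} tests the assumptions on two examples, and Section~\ref{sec:concl} concludes.

\section{Foundations of Feedback Stability}\label{sec:found}
\subsection{Preliminaries}
We write $\jj$ for the imaginary unit, $\Cp=\{s:\re s>0\}$ for the open right half plane, $A^\star$ for the conjugate transpose, and $\otimes$ for the Kronecker product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the induced norm of a matrix. The space $\RH$ consists of the real rational proper matrices with no pole in $\re s\ge0$. A rational function is unbounded along every approach to a pole, including a pole at infinity. Hence a real rational matrix lies in $\RH$ if and only if it is bounded on $\Cp$.

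\subsection{Internal Stability}
\begin{definition}[Internal Feedback Stability {\cite[Def.~1]{haberle}}]
Let $H_1,H_2$ be square real rational proper matrices of equal size. Their negative feedback interconnection is \emph{internally feedback stable} if $S=(I+H_1H_2)^{-1}$ exists and
\begin{equation}\label{eq:four}
H_1\#H_2\coloneqq\begin{bmatrix}SH_1&-SH_1H_2\\ H_2SH_1&H_2S\end{bmatrix}\in\RH .
\end{equation}
\end{definition}

The inverse of a droop controller is a polynomial, so only one block needs to be checked.

\begin{lemma}\label{lem:one}
Let $H_1,H_2$ be as above, with $P=H_1^{-1}$ a polynomial matrix. If $H=(P+H_2)^{-1}$ exists and is bounded on $\Cp$, then \eqref{eq:four} holds.
\end{lemma}
\begin{proof}
We have $H\in\RH$ and $S=HP=I-HH_2$. Therefore $H_1\#H_2$ equals
\[
\begin{bmatrix}H&-HH_2\\H_2H&H_2-H_2HH_2\end{bmatrix}
=\begin{bmatrix}H&HP-I\\I-PH&P-PHP\end{bmatrix}.
\]
The left side is proper, and every finite pole of the right side is a pole of $H$.
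\end{proof}

\section{Power System Model}\label{sec:model}
We use the model of \cite[Sec.~III]{haberle} without change, except that we list all active power channels before all reactive power channels. This permutation does not affect stability. Equation numbers of \cite{haberle} refer to the arXiv version.

\subsection{Network Dynamics}
There are $n$ nodes with steady-state voltage magnitudes $v_i>0$, written $|v|_{0,i}$ in \cite{haberle}. The lines have susceptances $b_{ij}=b_{ji}\ge0$ and a common resistance-inductance ratio $\rho>0$. The nominal frequency is $\omega_0>0$. Put
\begin{gather*}
z=\frac{s}{\omega_0},\qquad \kappa=1+\rho^2,\qquad \phi(z)=1+(\rho+z)^2,\\
\beta_i=\sum_{j\ne i}b_{ij},\qquad
\sigma_i=\frac1\kappa\sum_{j\ne i}b_{ij}v_i(v_i-v_j),\\
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F(z)=\frac{I+zJ}{\phi(z)} .
\end{gather*}
Let $B$ be the Laplacian with weights $b_{ij}$, and let $V=\diag(v_i)$, $\Sigma=\diag(\sigma_i)$, and $L=VBV$.

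\begin{definition}[Dynamic Network Model]
The angle deviations $\delta\in\mathbb{C}^n$ and the relative voltage deviations $u\in\mathbb{C}^n$ determine the active and reactive power deviations through
\begin{equation}\label{eq:N}
N(s)=F(z)\otimes L+\diag(-\Sigma,\Sigma).
\end{equation}
\end{definition}

Grouped by nodes, \eqref{eq:N} has the $2\times2$ blocks $N_{ii}=\beta_iv_i^2F+\sigma_i\diag(-1,1)$ and $N_{ij}=-b_{ij}v_iv_jF$, which is \cite[(18)]{haberle}. The model is derived there as an approximation for small $\rho$ and small angle differences. Our results are statements about \eqref{eq:N}, and Theorem~\ref{thm:main} holds for every $\rho>0$.

\subsection{Converter Dynamics}
\begin{definition}[Converter Model {\cite[(22)]{haberle}}]
Converter $i$ has droop gains $d_{\p,i},d_{\q,i}>0$ and time constants $\tau_{\p,i},\tau_{\q,i}\ge0$. The negated power deviations determine the frequency and voltage deviations through
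\begin{equation}\label{eq:D}
D(s)=\begin{bmatrix}\diag\big(\frac{d_{\p,i}}{\tau_{\p,i}s+1}\big)&0\\0&\diag\big(\frac{d_{\q,i}}{\tau_{\q,i}s+1}\big)\end{bmatrix}.
\end{equation}
\end{definition}

\subsection{Closed-Loop System}
The frequency and voltage deviations are $(s\delta,Vu)$. With $E(s)=\diag(sI,V)$, the two subsystems of \cite[(24)]{haberle} are
\begin{equation}\label{eq:loop}
\mathcal{D}_0=D,\qquad \mathcal{N}_0=NE^{-1}.
\end{equation}
Both are proper, and $\mathcal{D}_0^{-1}$ is a polynomial matrix.

\section{Decentralized Stability Conditions}\label{sec:main}
\subsection{Local Tuning Rules}
The line dynamics enter our conditions through the constant
\begin{equation}\label{eq:gamma}
\gamma=\frac{2+\rho\sqrt{\kappa}}{\rho\kappa}.
\end{equation}
For converter $i$ we require
\begin{subequations}\label{eq:new}
\begin{align}
\gamma\,d_{\p,i}v_i^2\beta_i&<\omega_0,\label{eq:newa}\\
\gamma\,d_{\q,i}v_i\beta_i&<\omega_0\tau_{\q,i},\label{eq:newb}\\
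-2\sigma_i&<v_i/d_{\q,i}.\label{eq:newc}
\end{align}
\end{subequations}
The first two inequalities ask for enough damping in the angle and voltage channels. The third asks for positive stiffness in the voltage channel.

The conditions of \cite{haberle} use a bound $v_{\max}\ge\max_iv_i$ and the scaled gains
\[
\alpha_{\p,i}=d_{\p,i}v_{\max}^2\beta_i/\omega_0,\qquad
\alpha_{\q,i}=d_{\q,i}\beta_i/v_i .
\]
They consist of eight inequalities \cite[(25), (26)]{haberle}. We need only (25d), (26b), and (26a), which read, in this order,
\begin{equation}\label{eq:old}
\alpha_{\p,i}<c,\quad
v_{\max}^2\alpha_{\q,i}<\bar c\,\omega_0\tau_{\q,i},\quad
\alpha_{\q,i}<\tfrac54\kappa,
\end{equation}
where
\[
c=\frac{2\rho^2-5+\sqrt{(5-2\rho^2)^2+16\rho^2}}{4\rho},\qquad
\bar c=\frac{2\rho\kappa}{5+2\rho^2}.
\]
The factor $5/4$ comes from the voltage range $0.9\le v_i\le1.1$ that is fixed in \cite[Sec.~IV-C]{haberle}. We assume only that
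\begin{equation}\label{eq:volt}
v_i(v_j-v_i)\le\tfrac25\quad\text{whenever }b_{ij}>0 .
\end{equation}
Since $v_i(v_j-v_i)\le v_j^2/4$, this holds whenever all voltages are at most $1.26$, and in particular on the range of \cite{haberle}. Section~\ref{sec:case2} shows that some voltage restriction is necessary.

\subsection{Main Result}
\begin{theorem}[Internal Feedback Stability]\label{thm:main}
Consider the system \eqref{eq:N}--\eqref{eq:loop} with $\rho>0$.
\begin{enumerate}
\item[(a)] If \eqref{eq:new} holds for every $i$, then $\mathcal{D}_0\#\mathcal{N}_0\in\RH^{4n\times4n}$.
\item[(b)] If the voltages satisfy \eqref{eq:volt}, then \eqref{eq:old} implies \eqref{eq:new}.
\end{enumerate}
In particular, for voltages in $[0.9,1.1]$, the conditions \cite[(25), (26)]{haberle} imply internal feedback stability, which is \cite[Thm.~2]{haberle}.
\end{theorem}

\begin{corollary}[Quasi-Stationary Network]\label{cor:static}
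If $N(s)$ is replaced by $N(0)$, then \eqref{eq:newc} for every $i$ already implies internal feedback stability. This condition holds under \eqref{eq:volt} and $\alpha_{\q,i}<\frac54\kappa$, and it is automatic when all voltages are equal.
\end{corollary}

The corollary recovers \cite[Cor.~1]{haberle} and is proved in the Appendix.

\subsection{Proof of Theorem~\ref{thm:main}}
Steps I--III prove (a), and Step IV proves (b). Throughout, $z\in\Cp$.

\subsubsection*{I. Line Estimate}
Put $\xi=z+\rho$. Since $\phi(z)=\kappa+z(z+2\rho)=1+\xi^2$, we have $F(z)=I/\kappa+zG(z)$ with
\[
G(z)=\frac{\kappa J-(z+2\rho)I}{\kappa\,\phi(z)}
=-\frac1\kappa\left(\frac{\xi I-J}{1+\xi^2}+\rho\,\frac{I-\rho J}{1+\xi^2}\right).
\]
The matrix $J$ is unitarily diagonalizable with eigenvalues $\pm\jj$. Hence the first term in parentheses has norm $\max_\pm|\xi\pm\jj|^{-1}\le1/\rho$, and $\|I-\rho J\|=\sqrt\kappa$. Moreover,
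\[
|1+\xi^2|^2=(|\xi|^2-1)^2+4(\re\xi)^2\ge4\rho^2 .
\]
The triangle inequality gives
\begin{equation}\label{eq:Gbound}
\|G(z)\|\le\frac1\kappa\left(\frac1\rho+\frac{\sqrt\kappa}{2}\right)=\frac\gamma2 .
\end{equation}

\subsubsection*{II. Second-Order Form}
We have $\mathcal{D}_0^{-1}+\mathcal{N}_0=TE^{-1}$, where
\begin{equation}\label{eq:T}
T\coloneqq D^{-1}E+N=K+z\big(C+G(z)\otimes L\big)+z^2M .
\end{equation}
Here $K=\diag(K_\p,K_\q)$, $C=\diag(C_\p,C_\q)$, and $M=\diag(M_\p,0)$, with
\begin{align*}
K_\p&=L/\kappa-\Sigma,& K_\q&=K_\p+\diag\big(\tfrac{v_i}{d_{\q,i}}+2\sigma_i\big),\\
C_\p&=\diag\big(\tfrac{\omega_0}{d_{\p,i}}\big),& C_\q&=\diag\big(\tfrac{\omega_0\tau_{\q,i}v_i}{d_{\q,i}}\big),
\end{align*}
and $M_\p=\diag(\omega_0^2\tau_{\p,i}/d_{\p,i})\succeq0$. The matrix $K_\p$ is the Laplacian with weights $b_{ij}v_iv_j/\kappa$, so $K_\p\succeq0$. By \eqref{eq:newc}, $K_\q\succ0$.

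For $x=(\delta,u)\in\mathbb{C}^{2n}$, put $y_i=v_i[\delta_i\ \,u_i]^\top$. Summing over the lines and using \eqref{eq:Gbound} and $\|y_i-y_j\|^2\le2\|y_i\|^2+2\|y_j\|^2$, we get
\begin{align*}
|x^\star(G\otimes L)x|&=\Big|\sum_{i<j}b_{ij}(y_i-y_j)^\star G\,(y_i-y_j)\Big|\\
&\le\sum_i\gamma v_i^2\beta_i\big(|\delta_i|^2+|u_i|^2\big).
\end{align*}
Conditions \eqref{eq:newa} and \eqref{eq:newb} say that the $i$th diagonal entries of $C_\p$ and $C_\q$ exceed $\gamma v_i^2\beta_i$. Thus there is an $\varepsilon>0$, independent of $z$ and $x$, such that
\begin{equation}\label{eq:damp}
\re\,x^\star(C+G\otimes L)x\ge\varepsilon\|x\|^2 .
\end{equation}

\subsubsection*{III. Energy Estimate}
Let $w=Tx$. By \eqref{eq:T}, \eqref{eq:damp}, and $K,M\succeq0$,
\begin{align}
\re\,(zx)^\star w&=(\re z)\big(x^\star Kx+|z|^2x^\star Mx\big)\nonumber\\
&\quad+|z|^2\re\,x^\star(C+G\otimes L)x\ \ge\ \varepsilon\|zx\|^2 .\label{eq:energy}
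\end{align}
The Cauchy--Schwarz inequality gives $\|zx\|\le\|w\|/\varepsilon$. In particular, $T$ is invertible. The last $n$ rows of $Tx=w$ read
\[
K_\q u=\begin{bmatrix}0&I\end{bmatrix}\big(w-(C+G\otimes L)\,zx\big),
\]
and therefore
\[
\|u\|\le\|K_\q^{-1}\|\Big(1+\frac{\|C\|+\gamma\|L\|/2}{\varepsilon}\Big)\|w\| .
\]
The matrix $H=(\mathcal{D}_0^{-1}+\mathcal{N}_0)^{-1}=ET^{-1}$ maps $w$ to $(\omega_0z\delta,Vu)$. By the bounds on $zx$ and $u$, it is bounded on $\Cp$. Lemma~\ref{lem:one} now proves (a).

\subsubsection*{IV. Comparison of Constants}
By its definition, $c$ satisfies
\begin{align*}
0&=2\rho c^2+(5-2\rho^2)c-2\rho\\
&=2\rho(c-\rho)^2+(5+2\rho^2)(c-\bar c),
\end{align*}
so $c\le\bar c$. Also $2\rho\sqrt\kappa\le\rho^2+\kappa=1+2\rho^2$, so $\gamma\bar c\le1$. Hence \eqref{eq:old} and \eqref{eq:volt} give
\begin{gather*}
\gamma\,d_{\p,i}v_i^2\beta_i\le\gamma\,\alpha_{\p,i}\,\omega_0<\omega_0,\\
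\gamma\,d_{\q,i}v_i\beta_i\le\gamma\,v_{\max}^2\alpha_{\q,i}<\omega_0\tau_{\q,i},\\
-2\sigma_i\le\frac{4\beta_i}{5\kappa}=\frac{4\alpha_{\q,i}}{5\kappa}\,\frac{v_i}{d_{\q,i}}<\frac{v_i}{d_{\q,i}} .
\end{gather*}
This is \eqref{eq:new}, and the proof is complete.\hfill$\square$

\begin{remark}[Relation to Loop Shifting]
In the language of passivity, Steps I and II show that the shortage of passivity of $(N(s)-N(0))/s$ is covered by a constant diagonal matrix. A constant shift does not raise the order of the devices. This is why the Hurwitz conditions for the third-order shifted devices in \cite{haberle} have no counterpart here.
\end{remark}

\section{Analytical Case Studies}\label{sec:cases}
The following examples are not needed for the proof. Both have $n=2$ and $b_{12}=1$.

\subsection{Case Study I: Sharpness for small $\rho$}
As $\rho\to0$, we have $1/\gamma\sim\rho/2$, whereas $c\sim2\rho/5$. We show that $\rho/2$ is best possible: for any fixed $\theta>1$, Theorem~\ref{thm:main}(a) with $\gamma/\theta$ in place of $\gamma$ is false for all sufficiently small $\rho$.

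Fix $\eta$ with $1<2\eta<\theta$ and put $a=\eta\rho$. At both nodes, take $v_i=1$, $d_{\p,i}=a\omega_0$, $\tau_{\p,i}=0$, $d_{\q,i}=1$, and $\omega_0\tau_{\q,i}=1/a$. Since $a\gamma\to2\eta<\theta$ and $\sigma_i=0$, the relaxed conditions hold for small $\rho$. On vectors with $(\delta_2,u_2)=-(\delta_1,u_1)$, the matrix $T$ acts as $\diag(z/a,\,1+z/a)+2F(z)$. Its determinant, multiplied by $a^2\phi^2$, is
\[
\chi(z)=(z\phi+2a)\big((z+a)\phi+2a\big)+4a^2z^2 .
\]
For $z=\jj+\rho\zeta$ we have $\phi=2\jj\rho(1+\zeta)+\rho^2(1+\zeta)^2$. Hence, locally uniformly in $\zeta$,
\[
\lim_{\rho\to0}\rho^{-2}\chi(\jj+\rho\zeta)=4(1+\zeta)(1+\zeta-2\eta).
\]
The limit vanishes at $\zeta=2\eta-1>0$. By Rouch\'e's theorem, $\chi$ has a zero in $\Cp$ for all small $\rho$. At this point $TE^{-1}$ is finite and singular, so $H$ has a pole in $\Cp$.

\subsection{Case Study II: Role of the voltage range}\label{sec:case2}
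The voltage range appears in the proof of \cite[Thm.~2]{haberle} rather than in its statement, but it cannot simply be dropped. Take $(v_1,v_2)=(2,4)$, $v_{\max}=4$, and $(\alpha_{\q,1},\alpha_{\q,2})=(\kappa/2,\kappa/8)$. Then \cite[(26a)]{haberle} holds, and the other seven inequalities hold once the $d_{\p,i}$ are small and the $\tau_{\q,i}$ are large. However,
\[
K_\q=\frac1\kappa\begin{bmatrix}2&-8\\-8&32\end{bmatrix}
\]
annihilates $u=[4\ \,1]^\top$. For $x=(0,u)$ we get $Tx\to0$ as $z\to0$, while $HTx=(0,Vu)$ is a nonzero constant. Thus $H$ has a pole at the origin.

\section{Conclusion}\label{sec:concl}
The stability theorem of \cite{haberle} follows from a norm bound on one $2\times2$ matrix and an energy estimate. The same argument replaces its eight inequalities by the three weaker ones in \eqref{eq:new}. The proof uses the symmetry of $N(0)$. It therefore does not cover, as it stands, the model \cite[(13)]{haberle} that retains the off-diagonal terms of order $\rho$, which also lies outside the original theorem.

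\appendix[Proof of Corollary~\ref{cor:static}]
Replacing $N(s)$ by $N(0)$ removes $G$ from \eqref{eq:T}, so
\[
T=\diag\big(K_\p+zC_\p+z^2M_\p,\ K_\q+zC_\q\big).
\]
Let $z\in\Cp$ and $w=Tx$ with $x=(\delta,u)$. The computation \eqref{eq:energy}, applied to the first block, gives $\|z\delta\|\le\|C_\p^{-1}\|\|w\|$. For the second block, $K_\q\succ0$ by \eqref{eq:newc} and $\re\,u^\star(K_\q+zC_\q)u\ge u^\star K_\q u$, so $\|u\|\le\|K_\q^{-1}\|\|w\|$. Hence $H=ET^{-1}$ exists and is bounded on $\Cp$, and Lemma~\ref{lem:one} applies. The last display of Step IV derives \eqref{eq:newc} from \eqref{eq:volt} and $\alpha_{\q,i}<\frac54\kappa$. If all voltages are equal, then $\sigma_i=0$ and \eqref{eq:newc} always holds.\hfill$\square$

\end{document}
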